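# How Much of a Generative Model Does Curiosity-Driven Region Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curiosity-driven region selection (Maillard, 2012) scores a region by the largest and smallest variance of an unknown process over it, and assumes a generative model. We take the process to be the transition kernel of an MDP, and study a learner that runs for $n$ rounds but may choose the state in only $m$ of them. We assume transition densities between $1/2$ and $2$, a mean and a variance with known Hölder exponents at most one, a known bound on the near-optimality dimension, and regions that constrain only the action. For every $0\le m\le n$, we determine the minimax error of estimating the score up to constant factors. When the curiosity penalty is zero, this error divided by $n$ is also the order of the minimax regret of the final allocation. The number of calls needed to match a full generative model is either zero, of order $n$, or of order $n^{1-2\alpha/p}$, where $\alpha$ is the smoothness of the mean and $p$ is the state dimension. For a rough mean, the trajectory and the calls together can be polynomially more accurate than either alone.

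## 1 Introduction

Curiosity-driven agents, such as that of Baranes and Oudeyer [2009], divide a state-action space into regions and decide which of them deserve more samples. Maillard [2012] formalized this task as an extension of active learning in multi-armed bandits (Antos et al. [2010], Carpentier et al. [2011]; see Aznag et al. [2026] for recent lower bounds). The loss of a region depends on the maximum and minimum of the variance over it. His algorithm HORSE.C estimates these two numbers by a hierarchical search in the style of Bubeck et al. [2011], and its regret bound is a weighted sum of the estimation errors.

**Motivation.** The intended process is the transition kernel of an MDP, yet HORSE.C samples at any state it likes. Maillard leaves open how to relax this assumption. His theorem also requires the mean to be smooth enough relative to the variance. We ask how far the estimation error can be reduced, and how much of the generative model is needed for this.

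We consider very benign MDPs, in which every transition density lies between $1/2$ and $2$. A trajectory then visits each set of states in proportion to its volume, so exploration is not an issue. A trajectory nevertheless has two weaknesses. It cannot concentrate on the states where the variance is extreme. It also never repeats a state, so a rough mean looks like noise.

**Contribution.** We determine the minimax error with $n$ rounds, of which at most $m$ call the generative model, with no logarithmic gap (Theorem 1). The two weaknesses appear as separate plateaus in the dependence on $m$ (Corollary 1). Theorem 2 gives the consequences for the allocation regret of a single round.

The closest earlier results concern passive i.i.d. regression with a rough mean (Robins et al. [2008], Shen et al. [2020], Aronow and Lopatto [2026]). From them we take squared differences at nearly coinciding points. We also take the lower-bound tools used by Aronow and Lopatto: random perturbations whose squared weights sum to one, moment matching, and a decomposition into clusters. The last phase of our search adapts median elimination (Even-Dar et al. [2006]). Mhammedi et al. [2024] and Krishnamurthy et al. [2025] compare access models for policy learning. To our knowledge, none of these works treats a limited budget of calls for variance estimation. Our lower bound must also handle a learner that places its calls after seeing the trajectory.

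**Outline.** Sections 2 and 3 give the setting and the assumptions. Section 4 describes an algorithm, and Section 5 shows that it is minimax optimal. The proofs are in the appendix.

## 2 Setting: Region selection with a limited generative model

Let $\mathcal S=[0,1]^p$, $\mathcal A=[0,P]\times[0,1]^{q-1}$ and $\mathcal X=\mathcal S\times\mathcal A$, for integers $p,q,P\ge1$. Cutting the first action coordinate at the integers gives a partition $\mathcal P=\{R_1,\dots,R_P\}$ into unit cubes. Every allocation of samples among these cells is therefore feasible without a generative model.

An unknown kernel $\nu$ maps $x\in\mathcal X$ to a law on $\mathcal S$, with mean $\mu(x)$ and covariance $\Sigma(x)$. Put $\rho(x)=\operatorname{trace}\Sigma(x)$, $\rho^+(R)=\sup_R\rho$ and $\rho^-(R)=\inf_R\rho$.

**Sampling.** The initial state $Y_0$ is uniform. In round $t\le n$, the learner either accepts the state $Y_{t-1}$ (a *free round*) or replaces it by any state (a *call*). It then picks an action, which determines $X_t\in\mathcal X$, and observes $Y_t\sim\nu(X_t)$. The learner may be adaptive and randomized, and makes at most $m$ calls. The case $m=n$ is the model of Maillard [2012], and $m=0$ is a single trajectory.

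**Goal.** With curiosity weight $\lambda\ge0$, Maillard's loss for a cell with $k$ samples is
$$\mathcal L_R(k)=\frac{\rho^+(R)}k+\lambda\big(\rho^+(R)-\rho^-(R)\big).$$
It equals $(1/k+\lambda)\Phi_\omega(R)$, where $\omega=\lambda/(1/k+\lambda)$ and
$$\Phi_\omega(R)=\rho^+(R)-\omega\rho^-(R).$$
Our first goal is to estimate this score, for any $\omega\in[0,1]$.

**Regret.** If cell $R$ has received $n_R$ samples after $n$ rounds, the regret of round $n$ is
$$\mathfrak r_n=\max_R\mathcal L_R(n_R)-\min_{\sum_R k_R=n}\ \max_R\mathcal L_R(k_R).$$
Maillard's cumulative regret is the sum of these terms over the rounds.

## 3 Assumptions

Write $|\cdot|$ for the sup norm and $\|\cdot\|$ for the Euclidean norm. Fix $\alpha,\beta\in(0,1]$, put $D=(p+q)/\beta$, and fix $d\in[0,D]$. The class $\mathcal V$ consists of the kernels with the following three properties.

**Unknown distribution.** Each $\nu(x)$ has a density with values in $[1/2,2]$. As in Maillard [2012], $\Sigma(x)$ is diagonal and $\ln\mathbb E e^{\langle z,Y-\mu(x)\rangle}\le z^\top\Sigma(x)z/2$ for all $z$. The density bound implies $p/24\le\rho\le p/4$.

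**Smoothness.** We have $\|\mu(x)-\mu(x')\|\le|x-x'|^\alpha$ and $|\rho(x)-\rho(x')|\le|x-x'|^\beta$. For the usual dyadic tree, Maillard's additional condition $\gamma_1^2\le\gamma_2$ reads $2\alpha\ge\beta$. We do not impose it.

**Near-optimality dimension.** For each cell $R$ and each $\eta\in(0,1]$, both sets
$$\{x\in R:\rho(x)\ge\rho^+(R)-\eta\},\qquad\{x\in R:\rho(x)\le\rho^-(R)+\eta\}$$
can be covered by $C_0\eta^{-d}$ cubes of side $\eta^{1/\beta}$. Here $C_0\ge1$ is fixed, and is large enough in terms of $p,q,\alpha,\beta$. For $d=D$ this is no restriction.

The constants $c,C>0$ depend only on $p,q,P,\alpha,\beta,d,C_0$ and may change between occurrences. We put
$$d_{\mathcal A}=\min\{d,q/\beta\},\qquad \kappa=2+\frac p\beta+d_{\mathcal A},\qquad\theta=\frac{2\alpha}p .$$
For a target accuracy $\varepsilon$, we write
$$N_{\rm c}=\varepsilon^{-(2+d)}\ \le\ N_{\rm f}=\varepsilon^{-\kappa}.$$

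## 4 Estimation algorithm

### 4.1 Estimating the variance on a list of boxes

Fix a cell, a precision $\eta\in(0,1]$, and a power $w$ of $1/2$ with $w^\beta\le\eta$. A *box* is a closed dyadic cube of side $w$ in the cell. Boxes with the same projection on $\mathcal S$ form a *column*. We are given at most $K$ boxes, with at most $A$ in each column, where $A$ is a power of two. We use two estimators $\hat\rho(B)$, both clipped to $[0,p]$.

The *direct estimator* makes $\lceil\eta^{-2}\rceil$ pairs of calls at the center of $B$, and averages $\frac12\|Y-Y'\|^2$ over the pairs.

The *paired estimator* has a parameter $H\ge Aw^{-p}\eta^{-2}$, which is a power of $2^p$. It works as follows.

1. Divide $\mathcal S$ into $H$ cubes of side $h=H^{-1/p}$. Assign to each box $M=Hw^p/A$ cubes of its projection, disjointly. On these cubes, the policy plays the action at the center of the box. Elsewhere it plays a fixed action of the cell.
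2. Follow this policy for two runs of $T=\lceil\sqrt{HAw^{-p}}/\eta\rceil\le H$ free rounds. Precede each run by one unused free round.
3. Each cube visited in both runs gives a *pair*, consisting of the first visit in each run. Average $\frac12\|Y-Y'\|^2$ over the pairs of $B$. If there is no pair, return $0$.
4. Put $b=h^\alpha$. If $b^2>\eta$, repeat the following $\lceil b^4/\eta^2\rceil$ times. Draw a pair of $B$ uniformly and make $2\lceil b^{-2}\rceil$ calls at each of its two points. Split these calls into two halves, and let $D_1,D_2$ be the two differences of sample means between the points. Subtract the average of $\frac12\langle D_1,D_2\rangle$ from the result of step 3.

Step 4 uses the calls only to measure the bias of step 3. This bias is at most $b^2$, which makes it cheaper to estimate than the variance itself.

**Proposition 1.** *Let $e(B)=\sup_{x\in B}|\hat\rho(B)-\rho(x)|$. For both estimators, conditionally on the past,*
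$$\mathbb P\big(e(B)>\xi\eta\big)\le Ce^{-c\xi}\qquad\text{for all }\xi\ge0.$$
*The direct estimator uses at most $4K\eta^{-2}$ calls. The paired estimator uses $2T+2$ free rounds and at most $16KH^{-\theta}\eta^{-2}$ calls, and it uses no call if $H^{-\theta}\le\eta$.*

### 4.2 Hierarchical search with a bounded beam

Fix $\varepsilon\in(0,1]$. Let $\gamma=(2/3)^{1/(\kappa+1/\theta)}$ and $\eta_k=\gamma^k$. Let $w_k$ be the largest power of $1/2$ with $w_k^\beta\le\eta_k$, so that $w_{k+1}\in\{w_k,w_k/2\}$. Let $k_0$ be the first index with $\eta_{k_0}\le\varepsilon$.

For $k\le k_0$ and a large constant $C_1\ge1$, put
$$\xi_k=C_1(1+k_0-k),\qquad K_k=\lceil2\cdot4^{p+q}C_0\,\xi_k^D\eta_k^{-d}\rceil,\qquad A_k=\min\{K_k,w_k^{-q}\}.$$
Let $k_1=k_0+\lfloor\log_2A_{k_0}\rfloor$. For $k_0<k\le k_1$, put $K_k=\lceil K_{k_0}2^{k_0-k}\rceil$ and $A_k=\lceil A_{k_0}2^{k_0-k}\rceil$.

---

**Algorithm 1.** Estimation of $\rho^+(R)$.

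**Require:** $\varepsilon$, and either the direct mode or the paired mode with a real parameter $H\ge N_{\rm f}$.

Start by retaining the whole cell. For $k=0,\dots,k_1$:

1. Take as *candidates* all boxes of side $w_k$ inside the retained boxes.
2. Estimate each candidate with precision $\eta_k$. In paired mode, let $A$ be the least power of two bounding the number of candidates per column. Use as parameter the least power $H_k$ of $2^p$ with
$$H_k\ge\max\{H\gamma^{-(1+(k-k_0)_+)/\theta},\ Aw_k^{-p}\eta_k^{-2}\}.$$
3. Keep the $A_k$ highest estimates in each column. Among these, retain the $K_k$ highest. Break ties in a fixed order.

Return the highest estimate of stage $k_1$.

---

Ranking the boxes in the opposite order estimates $\rho^-(R)$.

**Proposition 2.** *On every $\nu\in\mathcal V$, Algorithm 1 has expected error at most $C\varepsilon$.*

- *In direct mode it uses at most $CN_{\rm c}$ rounds, all of them calls.*
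- *In paired mode it uses at most $C\sqrt{HN_{\rm f}}$ rounds. At most $CN_{\rm c}H^{-\theta}$ of them are calls, and none is a call if $H^{-\theta}\le\varepsilon$.*

## 5 Performance analysis and matching lower bound

Define
$$\varepsilon_1=m^{-\frac1{2+d}},\qquad\varepsilon_2=n^{-\frac1\kappa},\qquad\varepsilon_3=n^{-\frac{2\theta}{1+\kappa\theta}},\qquad\varepsilon_4=(mn^{2\theta})^{-\frac1{2+d+\kappa\theta}},$$
with $\varepsilon_1=\varepsilon_4=\infty$ when $m=0$, and put
$$\varepsilon_*(n,m)=\min\Big\{\varepsilon_1,\ \max\big\{\varepsilon_2,\ \min\{\varepsilon_3,\varepsilon_4\}\big\}\Big\}.$$

**Theorem 1 (Minimax error with $m$ calls).** *Under the assumptions of Section 3, for all $n\ge1$, $0\le m\le n$ and $\omega\in[0,1]$,*
$$c\,\varepsilon_*(n,m)\le\inf_{\rm learner}\ \sup_{\nu\in\mathcal V}\ \mathbb E\big|\hat\Phi-\Phi_\omega(R_1)\big|\le C\,\varepsilon_*(n,m).$$
*Moreover, every learner has error at least $c\,\varepsilon_*(n,m)$ with probability at least $3/8$ on some $\nu\in\mathcal V$.*

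The lower bound hides a bump of the variance in one of about $\varepsilon^{-d}$ boxes, which are stacked in as few columns as possible. The mean carries random ripples of amplitude $b$ and width $h$. Their amplitude drops inside the bump, by exactly the amount that leaves the law of a single observation unchanged. A free round is then informative only if it lands near another observation, while a call yields information of order at most $(\varepsilon/b)^2$. Optimizing $h$ for the given budgets produces the rate.

Comparing the four terms gives the following description.

**Corollary 1.** *If $\kappa\theta\ge1$, which holds whenever $2\alpha\ge\beta$, then $\varepsilon_*=\min\{m^{-1/(2+d)},n^{-1/\kappa}\}$. If $\kappa\theta<1$, then $\varepsilon_*$ passes through the following regimes as $m$ grows.*

| Number of calls $m$ | $\varepsilon_*(n,m)$ |
|---|---|
| from $0$ to $n^{2\theta(1+d)/(1+\kappa\theta)}$ | $n^{-2\theta/(1+\kappa\theta)}$ |
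| from there to $n^{(2+d)/\kappa-\theta}$ | $(mn^{2\theta})^{-1/(2+d+\kappa\theta)}$ |
| from there to $n^{(2+d)/\kappa}$ | $n^{-1/\kappa}$ |
| from there to $n$ | $m^{-1/(2+d)}$ |

*The number of calls necessary and sufficient for the full generative rate $n^{-1/(2+d)}$ is*

- *of order $n$ if $d<D$;*
- *of order $n^{1-2\alpha/p}$ if $d=D$ and $\kappa\theta<1$;*
- *zero if $d=D$ and $\kappa\theta\ge1$.*

For example, take $p=q=\beta=1$, $\alpha=1/12$ and $d=0$. A trajectory of length $n$ gives error $n^{-2/9}$, and $\sqrt n$ calls alone give $n^{-1/4}$. Together they give $n^{-1/3}$.

In Theorem 1 of Maillard [2012], the estimation error after $k$ samples is bounded by an explicit quantity $B$. For the dyadic tree, the factor $2^{h-h_0}$ in its definition keeps $B$ above a multiple of $k^{-1/(2+D)}$, whatever the value of $d$. Our theorem shows that the best possible order with a generative model is $k^{-1/(2+d)}$, the familiar rate for means, and that it needs no relation between $\alpha$ and $\beta$. For $m=0$, $p=1$ and $d=0$, our rate coincides with the pointwise regression rate of Shen et al. [2020].

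**Theorem 2 (Regret of the final allocation).** *Under the assumptions of Section 3, let $P\ge2$ and let $n$ exceed a constant. For all $0\le m\le n$ and $\lambda\ge0$,*
$$\inf_{\rm learner}\ \sup_{\nu\in\mathcal V}\ \mathbb E\,\mathfrak r_n\ge\frac cn\min\big\{1,\ (1+\lambda n)\,\varepsilon_*(n,m)\big\}.$$
*This order is attained when $\lambda=0$, where it is $\varepsilon_*(n,m)/n$. It is also attained when $\lambda n\varepsilon_*(n,m)\ge1$, where it is $1/n$.*

## 6 Discussion

Even in MDPs that mix this quickly, the generative model in curiosity-driven region selection cannot in general be removed. It serves two purposes with different costs. Exploiting a small near-optimality dimension at the full rate requires calls in a constant fraction of the rounds. Separating a rough mean from noise requires only a polynomially small fraction, and these calls need only return to states already visited.

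Our results concern the estimation error and the regret at a given horizon. They do not determine the minimax cumulative regret, nor the regret when $0<\lambda<1/(n\varepsilon_*)$. For large $\lambda$, the equal allocation already has minimax order, so the estimation rate does not show in the regret. Algorithm 1 also needs to know $d$ and $C_0$, which HORSE.C does not. Whether one can adapt to them without a logarithmic loss remains open.

## References

- A. Antos, V. Grover and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728, 2010.
- P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
- A. Aznag, R. Cummings and A. N. Elmachtoub. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690, 2026.
- A. Baranes and P.-Y. Oudeyer. R-IAC: Robust intrinsically motivated exploration and active learning. *IEEE Transactions on Autonomous Mental Development*, 1(3):155–169, 2009.
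- S. Bubeck, R. Munos, G. Stoltz and C. Szepesvári. X-armed bandits. *JMLR*, 12:1655–1695, 2011.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*, 2011.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7:1079–1105, 2006.
- A. Krishnamurthy, G. Li and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- O.-A. Maillard. Hierarchical optimistic region selection driven by curiosity. *NIPS*, 1448–1456, 2012.
- Z. Mhammedi, D. J. Foster and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421, 2008.
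- Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48(6), 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Technical details: Concentration results

### A.1 Visits to a set of cubes

**Lemma 1.** *Fix $M'$ of the $H$ cubes. Consider $T\le H$ successive states, each with conditional density at least $1/2$. They visit at least $TM'/(8H)$ of the fixed cubes, except with probability at most $\exp(-TM'/(32H))$.*

**Proof:** While fewer than $M'/2$ of these cubes have been visited, each step finds a new one with probability at least $M'/(4H)$. The number visited therefore stochastically dominates $\min\{M'/2,\mathrm{Bin}(T,M'/(4H))\}$. Apply Chernoff's bound. □

### A.2 Proof of Proposition 1

The costs follow from the definitions, since $b^2=H^{-\theta}$. The variance changes by at most $\eta$ within a box. Hoeffding's inequality therefore handles the direct estimator. For the paired estimator, fix a box and condition on the past.

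**Step 1. Decoupling the runs.** Because of the unused rounds, the first state of each run has conditional density at most $2$ given all data from before its unused round. Let $\mathbb Q$ be the law under which the two runs are independent and start from uniform states. Then $\mathbb P\le4\mathbb Q$ on events determined by the runs. We work under $\mathbb Q$ in Steps 2 and 3.

**Step 2. Number of pairs.** Let $N$ be the number of pairs of the box, and let $\bar n=T^2M/H^2\ge\eta^{-2}$. Apply Lemma 1 to the first run, and then to the second run with the cubes found by the first. This gives
$$\mathbb Q(N<\bar n/64)\le2e^{-\bar n/256}.$$

**Step 3. Average over the pairs.** For a pair with outputs $Y,Y'$, write $\mu,\rho$ and $\mu',\rho'$ for the mean and variance at its two points. Then
$$\begin{aligned}\|Y-Y'\|^2-\rho-\rho'-\|\mu-\mu'\|^2={}&\big[\|Y-Y'\|^2-\rho'-\|Y-\mu'\|^2\big]\\&+\big[\|Y-\mu'\|^2-\rho-\|\mu-\mu'\|^2\big].\end{aligned}$$
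Given the whole first run, the first brackets are martingale differences along the second run. Given the whole second run, the second brackets are martingale differences along the first run. Each has conditional range at most $p$.

Let $U$ be either of the two sums over the pairs. Hoeffding's lemma gives $\mathbb E e^{zU-z^2p^2N/8}\le1$ for all real $z$. Taking $z=\pm4\xi\eta/p^2$ yields
$$\mathbb Q\big(|U|\ge\xi\eta N,\ N\ge\bar n/64\big)\le2e^{-c\xi^2}.$$
Outside these events, the average computed in step 3 of the estimator is within $(\xi+1)\eta$ of $\rho(x)+\mathfrak b$ for every $x$ in the box. Here $\mathfrak b\le b^2/2$ is the average of $\frac12\|\mu-\mu'\|^2$ over the pairs.

**Step 4. The correction.** If $b^2\le\eta$, then $\mathfrak b\le\eta$ and no correction is needed. Otherwise condition on the runs. The variables $\frac12\langle D_1,D_2\rangle$ are i.i.d. with mean $\mathfrak b$. Each $\|D_i\|$ has sub-Gaussian norm at most $Cb$, so these variables have sub-exponential norm at most $Cb^2$.

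By Bernstein's inequality (Vershynin [2018], Section 2.8), the average of $L$ such variables deviates from its mean by more than $s$ with probability at most $2\exp(-cL\min\{s^2/b^4,s/b^2\})$. For $L\ge b^4/\eta^2$, $s=\xi\eta$ and $\xi\ge1$, this is at most $2e^{-c\xi}$.

Finally, clipping gives $e(B)\le p$, so only $\xi\le p/\eta$ matters. In that range, $e^{-\bar n/256}\le e^{-c\xi}$. □

## B Main bounds

### B.1 Proof of Proposition 2

By the definition of the caps, stage $k$ has at most $CK_k$ candidates, and at most $CA_k$ per column. These constants do not depend on $C_1$. Let $F_k$ be the maximum of $\rho$ over the boxes retained at stage $k$, with $F_{-1}=\rho^+(R)$. Before stage $k$, fix a candidate $B^*$ on which $\rho$ attains $F_{k-1}$.

**Step 1. Loss in one stage.** Suppose $B^*$ is discarded. Then either $K_k$ retained boxes, or $A_k$ retained boxes in its column, have estimates at least $\hat\rho(B^*)$. Each such box $B$ satisfies $F_k\ge F_{k-1}-e(B^*)-e(B)$. Averaging over them gives
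$$0\le F_{k-1}-F_k\le e(B^*)+\frac1{K_k}\sum_Be(B)+\frac1{A_k}\sum_{B\text{ in the column of }B^*}e(B),$$
where the sums run over candidates. By Proposition 1, the $L^2$ norm of $F_{k-1}-F_k$ is at most $C\eta_k$.

**Step 2. Early stages rarely lose anything.** Let $k\le k_0$. At such a stage, the retained boxes are simply the $K_k$ highest overall. By the covering assumption, at most
$$4^{p+q}C_0\,\xi_k^D\eta_k^{-d}\le K_k/2$$
boxes meet $\{\rho\ge\rho^+(R)-\xi_k\eta_k\}$. If $\xi_k\eta_k>1$, the same bound holds for the total number of boxes.

Suppose $F_{k-1}=\rho^+(R)>F_k$. Then either $e(B^*)\ge\xi_k\eta_k/2$, or at least $K_k/2$ candidates have an error that large. By Proposition 1 and Markov's inequality, this has probability at most $Ce^{-c\xi_k}$. Summing over the stages up to $k$ gives $\mathbb P(F_k<\rho^+(R))\le Ce^{-c\xi_k}$.

Step 1 and Cauchy–Schwarz now give $\mathbb E[F_{k-1}-F_k]\le C\eta_ke^{-c\xi_k/2}$. For $C_1$ large, these terms sum to at most $C\varepsilon$. By Step 1, the stages $k>k_0$ also contribute at most $C\varepsilon$.

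**Step 3. The output.** The output differs from $F_{k_1-1}$ by at most the largest error of the last stage. That error has expectation at most $C\eta_{k_1}\ln(2K_{k_1})$.

If $d=0$, then $K_{k_1}\le C$. If $d>0$, then $A_{k_0}\ge c\,\varepsilon^{-d_{\mathcal A}}$ with $d_{\mathcal A}>0$, so $\ln(2K_{k_1})\le C(1+k_1-k_0)$. Since $\eta_{k_1}\le\varepsilon\gamma^{k_1-k_0}$, the expectation is at most $C\varepsilon$ in both cases.

**Step 4. Cost.** Put $j=k-k_0$. Let $\varpi_k=(1+|j|)^D\gamma^{2|j|}$ for $j\le0$, and $\varpi_k=(3/4)^j$ for $j>0$. The definitions and the choice of $\gamma$ give
$$K_k\eta_k^{-2}\le CN_{\rm c}\varpi_k,\qquad\gamma^{-j_+/\theta}A_kw_k^{-p}\eta_k^{-2}\le CN_{\rm f}\varpi_k.$$
In particular, $H_k\le CH\gamma^{-j_+/\theta}$.

Stage $k$ therefore uses at most $CN_{\rm c}\varpi_k$ calls in direct mode. In paired mode it uses at most $C\sqrt{HN_{\rm f}\varpi_k}$ free rounds and $CN_{\rm c}H^{-\theta}\varpi_k$ calls. Both $\sum\varpi_k$ and $\sum\sqrt{\varpi_k}$ are bounded, and $N_{\rm c}\le\sqrt{HN_{\rm f}}$. Finally, if $H^{-\theta}\le\varepsilon$, then $H_k^{-\theta}\le\varepsilon\gamma^{1+j_+}\le\eta_k$ at every stage, so no call is made. □

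### B.2 The hard kernels

Let $\chi_1,\chi_2,\chi_3$ be the polynomials of degree at most three on $[-\frac12,\frac12]$ such that $\int\chi_i(y)y^k\,dy=\mathbb I\{i=k\}$ for $0\le k\le3$. Define
$$f_{g,v}=1+g\chi_1+(v+g^2-\tfrac1{12})\chi_2+(g^3+3gv)\chi_3.$$

**Lemma 2.** *For $(g,v)$ close enough to $(0,1/12)$, $f_{g,v}$ is a density with values in $[3/4,5/4]$, mean $g$ and variance $v$. It satisfies $\ln\mathbb Ee^{z(Y-g)}\le z^2v/2$ for all $z$.*

**Proof:** The bounds and the moments are immediate, and the third central moment is zero. Hence $z^{-4}[z^2v/2-\ln\mathbb Ee^{z(Y-g)}]$ extends continuously to $z=0$, jointly in $(z,g,v)$.

For the uniform law, this function equals $1/2880$ at $z=0$. It is positive elsewhere, because $\sinh(s)/s<e^{s^2/6}$ for $s\ne0$. By compactness, it stays positive for $|z|\le48$ and nearby $(g,v)$. For $|z|>48$ and $v\ge1/24$, use $\ln\mathbb Ee^{z(Y-g)}\le|z|\le z^2v/2$. □

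In all the kernels below, the first coordinate of $Y$, shifted by $-1/2$, has a density $f_{g,v}$. The other coordinates are independent and uniform. We fix $\varepsilon\in(0,1)$ and a small constant $c_0$ depending only on $p,q,\alpha,\beta$.

**The variance.** Put $d_{\mathcal S}=d-d_{\mathcal A}$ and $w=\varepsilon^{1/\beta}/32$. Place a rectangle $Z=Z_{\mathcal S}\times Z_{\mathcal A}$ in $[1/8,1/4]^{p+q}\subset R_1$. Its factors are cubes with respective sides $w\lceil\varepsilon^{-d_{\mathcal S}/p}\rceil$ and $2w\lceil\varepsilon^{-d_{\mathcal A}/q}\rceil$.

Divide $Z$ into open cubes $B_0,\dots,B_J$ of side $w$, with centers $x_j$. If $V$ is the volume of $Z_{\mathcal S}$, then
$$J\ge\varepsilon^{-d}=\varepsilon^2N_{\rm c},\qquad\varepsilon^2N_{\rm f}V\le C\varepsilon^{-d}\le CJ.\tag{1}$$

Write $\Lambda_{E,r}(x)=(1-(\operatorname{dist}(x,E)/r)^\beta)_+$, with distance in the sup norm. Put $\varphi_j=\Lambda_{x_j,w/2}$, $\Delta=c_0^2\varepsilon/4$ and $x^-=(3/4,\dots,3/4)$. On $R_1$, define
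$$v=\tfrac1{12}+c_0^2\big(\Lambda_{Z,1/8}-\Lambda_{x^-,1/8}\big)+\Delta\varphi_0,$$
and copy $v$ to the other cells by translation.

Up to a common additive constant, $\rho$ will equal $v$ under the null hypothesis and $v+2\Delta\varphi_j$ under alternative $j\in\{1,\dots,J\}$. Thus an alternative increases $\rho^+(R_1)$ by $\Delta$ and changes no other extreme value. All these functions are $\beta$-Hölder with constant $Cc_0^2\le1$.

They also satisfy the covering assumption, as we now check.

- For $\eta<\Delta$, the near-maximal set lies within $C\eta^{1/\beta}$ of a single peak.
- For $\Delta\le\eta<c_0^2$, it lies within $C\eta^{1/\beta}$ of $Z$. Since $\varepsilon\le C\eta$, $d_{\mathcal S}\le p/\beta$ and $d_{\mathcal A}\le q/\beta$, this neighborhood is covered by $C\eta^{-d_{\mathcal S}}\eta^{-d_{\mathcal A}}$ cubes of side $\eta^{1/\beta}$.
- For $\eta<c_0^2$, the near-minimal set lies within $C\eta^{1/\beta}$ of $x^-$.
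- For $\eta\ge c_0^2$, a bounded number of cubes covers the cell.

These constants can be bounded in terms of $p,q,\alpha,\beta$ alone, which fixes the requirement on $C_0$.

**The mean.** Suppose $N_{\rm f}\le H\le\varepsilon^{-1/\theta}$. This forces $\kappa\theta\le1$, and hence $\alpha<\beta$. Put $h=1/\lceil H^{1/p}\rceil\le32w$ and $b=c_0H^{-\theta/2}$, so that $b^2\ge4\Delta$.

Divide $\mathcal S$ into grid cubes of side $h$. For each grid vertex $z$, let
$$\psi_z(s)=\prod_{i=1}^p\cos\Big(\frac{\pi(s_i-z_i)}{2h}\Big)\,\mathbb I\{|s_i-z_i|\le h\}.$$
Then $\sum_z\psi_z^2=1$. Let $G(s)=\sum_z\sigma_z\psi_z(s)$, where the $\sigma_z$ are independent uniform signs. The value $G(s)$ involves only the corners of the cube containing $s$. Moreover, $\mathbb EG=\mathbb EG^3=0$ and $\mathbb EG^2=1$.

For an *amplitude* $\zeta:\mathcal X\to[b/\sqrt2,b]$, we use at $x=(s,a)$ the density
$$f_{\zeta G,\,v-\zeta^2}=f_{0,v}+r,\qquad r=\zeta G\chi_1+\zeta^2(G^2-1)\chi_2+\big(\zeta^3G^3+3\zeta G(v-\zeta^2)\big)\chi_3.$$
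For every value of $\zeta$,
$$\mathbb E_\sigma r=0,\qquad|r|\le Cb,\qquad|\partial_\zeta r|\le C.\tag{2}$$

The null has amplitude $b$, and alternative $j$ has amplitude $\zeta_j=\sqrt{b^2-2\Delta\varphi_j}$. These give the variances announced above, and
$$|\zeta_j-b|\le(2\Delta/b)\,\mathbb I_{B_j}.\tag{3}$$

Both $G$ and $\zeta_j/b$ are bounded, and both change by at most $C(|x-x'|/h)^\alpha$ between $x$ and $x'$. Since $b\le2c_0h^\alpha$, the mean is $\alpha$-Hölder with constant $Cc_0\le1$. By Lemma 2, all these kernels belong to $\mathcal V$, for every choice of signs.

### B.3 Indistinguishability

**Proposition 3.** *There is a constant $c_1>0$ with the following property. Let $\varepsilon\in(0,1)$, and suppose that either*

1. *$n\le c_1N_{\rm f}$ and $m\le c_1N_{\rm c}$; or*
2. *$n\le c_1\sqrt{HN_{\rm f}}$ and $m\le c_1N_{\rm c}H^{-\theta}$ for some $H\in[N_{\rm f},\varepsilon^{-1/\theta}]$.*

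*Then for every learner there are two priors on $\mathcal V$ whose laws of the history are within $1/4$ in total variation. Under the first prior, all cells have the same deterministic values of $\rho^+$ and $\rho^-$. Under the second, the only change in these values is that $\rho^+(R_1)$ is larger by $\Delta=c_0^2\varepsilon/4$.*

**Proof:** We use repeatedly the following consequence of Hoeffding's lemma: if a log-likelihood ratio is bounded by $s$ in absolute value, then the Kullback–Leibler divergence is at most $s^2/2$.

In case 1, use the densities $f_{0,v}$ and $f_{0,v+2\Delta\varphi_j}$, and let $\mathbb P_0,\mathbb P_j$ be the laws of the history. In expectation, at most $m+2nV$ rounds fall in $Z$. The chain rule and (1) give
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\Delta^2(m+2nV)\le Cc_1J.$$
Pinsker's inequality, applied to the best $j$, proves this case.

In case 2, use the random signs, and let $\mathbb P_0,\mathbb P_j$ be the resulting mixtures. Let $\mathbb Q_j$ be the hybrid law in which free rounds have amplitude $\zeta_j$ and calls have amplitude $b$. Steps 1 to 4 compare $\mathbb P_0$ with $\mathbb Q_j$. Step 5 then changes the calls.

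**Step 1. An enlarged history.** Let $\delta=4\sup|r|\le Cb\le1$. At each call, toss a coin that lands heads with probability $\delta$.

- On tails, draw the output from $f_{0,v}$.
- On heads, reveal the signs at the corners of the queried cube, and draw the output from $f_{0,v}+r/\delta$, with amplitude $b$.

This preserves the law of the original history, so adding the coins and the revealed signs can only increase the divergence. All output densities remain in $[1/2,3/2]$.

The coins and the outputs of calls have the same conditional laws under $\mathbb P_0$ and $\mathbb Q_j$, and they do not depend on hidden signs. Only the free rounds and the revelations contribute to the chain rule.

Fix $j$, and give the free rounds the amplitude $b+u(\zeta_j-b)$, for $u\in[0,1]$. Write $f_i$ for the likelihood of free round $i$ as a function of the signs. Given the enlarged history, the posterior $\pi_u$ of the hidden signs is proportional to $\prod_if_i$. Call two rounds *adjacent* if the cubes of their states share a corner. The posterior factorizes over the connected components of the free rounds. By (2) and (3),
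$$|\partial_u\ln f_i|\le C(\Delta/b)\,\mathbb I\{X_i\in B_j\}.\tag{4}$$

**Step 2. Contribution of one observation.** Consider a free round $t$. Let $\mathcal C_t$ be the set of earlier rounds in its component, in the graph of free rounds up to $t$. Put $M_t=|\mathcal C_t|$, and let $M_t^j$ count the rounds of $\mathcal C_t$ that lie in $B_j$.

The predictive density is $f_{0,v}+\mathbb E_{\pi_u}r$. Only the factors in $\mathcal C_t$ affect it, so its derivative in $u$ is
$$\mathbb E_{\pi_u}[\partial_ur]+\operatorname{Cov}_{\pi_u}\Big(r,\sum_{i\in\mathcal C_t}\partial_u\ln f_i\Big).$$
By (2) and (4), the covariance is at most $C\Delta M_t^j$ in absolute value.

Call round $t$ *exposed* if the sign at some corner of its cube has been revealed. The first term is always at most $C(\Delta/b)\mathbb I\{X_t\in B_j\}$ in absolute value. If the round is not exposed, we can do better. The posterior density of its corner signs relative to the uniform law lies between $e^{-CbM_t}$ and $e^{CbM_t}$, so the two laws are within $CbM_t$ in total variation. Since $\partial_ur$ has mean zero under uniform signs, the first term is then at most $C\Delta M_t\mathbb I\{X_t\in B_j\}$.

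Let $I_t=\mathbb I\{Y_{t-1}\in Z_{\mathcal S}\}$. The boxes $B_j$ are disjoint, so the conditional divergences of round $t$, summed over $j$, are at most
$$C\Delta^2\Big(M_t\sum_{i\in\mathcal C_t}I_i+M_t^2I_t\Big)+C(\Delta/b)^2\,\mathbb I\{t\text{ is exposed}\}.\tag{5}$$

Next consider a revelation. Let $\mathcal C$ be the union of the components of earlier free rounds that touch the queried cube. There are at most $2^p$ such components. The log-probability of any outcome has derivative
$$\mathbb E_{\pi_u}\Big[\sum_{i\in\mathcal C}\partial_u\ln f_i\ \Big|\ \text{outcome}\Big]-\mathbb E_{\pi_u}\Big[\sum_{i\in\mathcal C}\partial_u\ln f_i\Big].$$
By (4), the conditional divergences of the revelation, summed over $j$, are at most
$$C(\Delta/b)^2|\mathcal C|^2.\tag{6}$$

**Step 3. Sizes of the components.** From now on, expectations are under $\mathbb P_0$. Form the adjacency graph on all the offered states $Y_0,\dots,Y_{n-1}$, whether accepted or not. Let $\bar M_t$ be the number of other vertices in the component of $Y_{t-1}$. Each component of free rounds lies within a component of this graph.

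If $\bar M_t\ge k$, there is a tree on $Y_{t-1}$ and $k$ other vertices. There are at most $\binom nk(k+1)^{k-1}\le e(en)^k$ such trees. When $I_t=1$, the cube of the root has at most $CVh^{-p}$ possible positions. Each further cube has at most $3^p$ positions, given its parent. By successive conditioning, any specified placement has probability at most $(2h^p)^{k+1}$. Therefore, for $k\ge1$,
$$\mathbb P_0(I_t=1,\ \bar M_t\ge k)\le CV(Cn/H)^k,\qquad\mathbb P_0(\bar M_t\ge k)\le C(Cn/H)^k.$$
Since $n\le c_1H$, for small $c_1$ we obtain
$$\mathbb E[I_t\bar M_t^2]\le CVn/H,\qquad\mathbb E\max_t(1+\bar M_t)^2\le C\ln^2(2n).\tag{7}$$

**Step 4. Summation.** A round $i$ belongs to at most $\bar M_i$ of the sets $\mathcal C_t$, and each of these has $M_t\le\bar M_i$. The first terms of (5) thus sum to at most $C\Delta^2\sum_iI_i\bar M_i^2$. By (7), this has expectation at most $C\Delta^2Vn^2/H$.

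The expected number of heads is at most $\delta m$, and each head affects at most $3^p$ cubes. Each offered state has conditional density at most $2$. The expected number of exposed rounds is therefore at most $Cnh^p\delta m\le C\delta m$.

At each call, the set $\mathcal C$ is determined before the coin is tossed. By (7), the terms (6) have expected sum at most $C(\Delta/b)^2\delta m\ln^2(2n)$. Moreover, $\delta\ln^2(2n)\le CH^{-\theta/2}\ln^2(2H)\le C$.

Combining these bounds with (1) and the assumptions on $n$ and $m$ gives
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb Q_j)\le C\Big(\frac{\Delta^2Vn^2}H+\frac{\Delta^2m}{b^2}\Big)\le Cc_1J.\tag{8}$$

**Step 5. Changing the calls.** Let $m_j$ be the number of calls in $B_j$. By (8) and Markov's inequality, some $j$ satisfies both $\mathrm{KL}(\mathbb P_0\|\mathbb Q_j)\le Cc_1$ and $\mathbb Em_j\le3m/J$. With $L=30m/J$, we then have $\mathbb P_0(m_j>L)\le1/10$.

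Define $\tilde{\mathbb Q}_j$ from $\mathbb Q_j$ by giving amplitude $\zeta_j$ to the first $\lfloor L\rfloor$ calls in $B_j$. Conditioning on all the signs and using (2) and (3), we get
$$\mathrm{KL}(\mathbb Q_j\|\tilde{\mathbb Q}_j)\le CL(\Delta/b)^2\le Cc_1.$$
By Pinsker's inequality and the triangle inequality, $\mathbb P_0$ and $\tilde{\mathbb Q}_j$ are within $C\sqrt{c_1}$ in total variation.

The laws $\tilde{\mathbb Q}_j$ and $\mathbb P_j$ agree on $\{m_j\le L\}$. Hence, for every event $E$,
$$\mathbb P_j(E)\ge\tilde{\mathbb Q}_j(E\cap\{m_j\le L\})\ge\mathbb P_0(E)-\tfrac1{10}-C\sqrt{c_1}.$$
A small enough $c_1$ completes the proof. □

### B.4 Proof of Theorem 1

Let $\Gamma$ be a large constant.

**Step 1. Upper bound.** Put $\varepsilon=\Gamma\varepsilon_*$. If $\varepsilon>1$, a constant estimate suffices. Otherwise, run Algorithm 1 once for $\rho^+$ and once for $\rho^-$. Let $C'$ be twice the constant in the cost bounds of Proposition 2.

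If $\varepsilon_*=\varepsilon_1$, then $C'N_{\rm c}\le m$, so the direct mode fits the budget.

Otherwise $\varepsilon_*\ge\varepsilon_2$ and $\varepsilon_*\ge\min\{\varepsilon_3,\varepsilon_4\}$. Take $H=n^2/(C'^2N_{\rm f})$, which is at least $N_{\rm f}$ because $\varepsilon\ge\Gamma\varepsilon_2$. The paired mode then uses at most $n$ rounds. We have
$$\frac{H^{-\theta}}\varepsilon=C'^{2\theta}\Big(\frac{\varepsilon_3}\varepsilon\Big)^{1+\kappa\theta},\qquad N_{\rm c}H^{-\theta}=C'^{2\theta}n^{-2\theta}\varepsilon^{-(2+d+\kappa\theta)}.\tag{9}$$
If $\varepsilon_*\ge\varepsilon_3$, the first quantity is at most $1$, and no call is needed. If $\varepsilon_*\ge\varepsilon_4$, the second is at most $m/C'$, so the calls fit the budget.

**Step 2. Lower bound.** Put $\varepsilon=\varepsilon_*/\Gamma<1$. Since $\varepsilon_*\le\varepsilon_1$, we have $m\le c_1N_{\rm c}$. If also $n\le c_1N_{\rm f}$, case 1 of Proposition 3 applies.

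Otherwise $\varepsilon_*>\varepsilon_2$, and so $\varepsilon_*\le\min\{\varepsilon_3,\varepsilon_4\}$. Take $H=n^2/(c_1^2N_{\rm f})>N_{\rm f}$. The identities (9), with $c_1$ in place of $C'$, give $H^{-\theta}\ge\varepsilon$ and $m\le c_1N_{\rm c}H^{-\theta}$. Thus case 2 applies.

In either case, the values of $\Phi_\omega(R_1)$ under the two priors differ by $\Delta\ge c\,\varepsilon_*$, while the laws of the history are within $1/4$. Under one of the priors, the error is at least $\Delta/2$ with probability at least $3/8$. The same then holds for some kernel in its support. □

### B.5 Proof of Theorem 2

**Step 1. Lower bound.** Take the two priors from the preceding proof. Let $\bar\rho$ be the common value of $\rho^+$ under the first, and subtract its common curiosity penalty from all losses. Put
$$\tau=\min\Big\{\frac14,\ \frac{\Delta(1+\lambda n)}{6P\bar\rho}\Big\},\qquad E=\{n_{R_1}\ge(1+\tau)n/P\}.$$

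On $E$, some other cell has at most $(1-\tau/P)n/P$ samples. Under the first prior, comparison with the equal allocation then gives $\mathfrak r_n\ge\bar\rho\tau/n-C/n^2$.

Outside $E$, the loss under the second prior is at least
$$\ell=\frac{P(\bar\rho+\Delta)}{(1+\tau)n}+\lambda\Delta.$$
Compare with the allocation that gives $(1+2\tau)n/P$ samples to $R_1$ and shares the rest equally. The loss of $R_1$ is then at most $\ell-\bar\rho\tau/n$. Every other cell has loss at most $P\bar\rho(1+4\tau)/n$, which falls below $\ell$ by at least
$$\frac{\Delta(1+\lambda n)-5P\bar\rho\tau}n\ge\frac{\bar\rho\tau}n.$$
Rounding costs at most $C/n^2$, so again $\mathfrak r_n\ge\bar\rho\tau/n-C/n^2$.

One of these two events has probability at least $3/8$ under its prior, and the regret is nonnegative. Since $\varepsilon_*\ge n^{-1/2}$, we have $\tau\ge cn^{-1/2}$, so the rounding term is negligible for large $n$.

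**Step 2. Upper bounds.** Let $\lambda=0$. Spend at most $\lfloor n/(12P)\rfloor$ rounds and $\lfloor m/(12P)\rfloor$ calls on each cell to estimate $\rho^+(R)$. Clip the estimates $\hat\rho_R$ to $[p/24,p/4]$. By Theorem 1, each has expected error at most $C\varepsilon_*(n,m)$. Rounding a bounded $m$ down to zero is harmless, because then $\varepsilon_1\ge c$ and $\varepsilon_4\ge c\,\varepsilon_3$.

The proportions $\hat\rho_R/\sum_{R'}\hat\rho_{R'}$ are at least $1/(6P)$. Free rounds can therefore bring every cell to at least $\lfloor n\hat\rho_R/\sum_{R'}\hat\rho_{R'}\rfloor$ samples. The resulting loss is at most
$$\frac1n\sum_R\rho^+(R)+\frac Cn\sum_R|\hat\rho_R-\rho^+(R)|+\frac C{n^2}.$$
Every allocation has loss at least $\sum_R\rho^+(R)/n$, so the expected regret is at most $C\varepsilon_*/n$.

Finally, for any $\lambda$, the optimal loss is at least the largest curiosity penalty. The equal allocation exceeds that penalty by at most $C/n$. This matches the lower bound when $\lambda n\varepsilon_*\ge1$. □
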